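# Accelerated Stochastic Gradients for Streaming Least Squares: Spectral Lower Bounds and Optimal Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum accelerates gradient descent on least squares problems, but it also amplifies the noise of sampled gradients. We determine how much acceleration is possible when each step uses a fresh batch of Gaussian samples and the covariance eigenvalues obey prescribed bounds. Among all methods that combine past gradients with predetermined scalar coefficients, we find the optimal iteration complexity up to universal constants. The lower bound allows unlimited memory and arbitrary time dependence. A momentum method with logarithmically many auxiliary vectors attains it. For this class of methods, the result settles the optimality question of Jain, Kakade, Kidambi, Netrapalli and Sidford: their rate is sharp in terms of their two condition numbers, but can be improved polynomially on decaying spectra. We also obtain the optimal dimension-free rate for power-law spectra throughout the signal-dominated regime.

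## 1. Introduction

In streaming least squares, a learner receives independent pairs $(x,y)$ and seeks the minimizer $w_*$ of $\mathbb E(\langle x,w\rangle-y)^2$. With $H=\mathbb E[xx^\top]\succ0$, the excess loss is
$$\mathcal L(w)=(w-w_*)^\top H(w-w_*).$$
At step $t$, a fresh batch of $b$ pairs supplies the gradient $g_t=b^{-1}\sum_j x_j(\langle x_j,w_t\rangle-y_j)$.

Sampling limits the rate of convergence even when the labels are noiseless. For $x\sim N(0,I_d)$, one gradient step of size $h$ multiplies the expected loss by $(1-h)^2+h^2(d+1)/b$. The choice $h=1$ solves the problem when gradients are exact, yet increases the loss when $b\le d$.

Acceleration is nevertheless possible. Let $\mu$ be the smallest eigenvalue of $H$. For Gaussian data and $b=1$, stochastic gradient descent (SGD) gains a constant factor in loss every $O(\operatorname{tr}H/\mu)$ steps. Jain et al. (2018) reduced this to $O(\sqrt{d\operatorname{tr}H/\mu})$. They raised the problem of proving a lower bound and conjectured that their rate cannot be improved.

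A lower bound must restrict the algorithm, because $d$ noiseless samples determine $w_*$. We consider **linear methods**,
$$w_t=w_0-\sum_{s<t}K_{ts}\,g_s,\qquad 0\le t\le n, \tag{1.1}$$
whose real coefficients $K_{ts}$ are chosen before the data are seen. The class contains SGD, heavy ball, Nesterov's method and the method of Jain et al., with any schedule of step sizes, averaging and restarts.

The coefficients may depend on known bounds $L_1\ge\dots\ge L_d\ge\mu>0$. The method must work throughout
$$\mathcal H=\{H:\ \mu\le\lambda_i(H)\le L_i\text{ for all }i\},$$
where eigenvalues are listed in decreasing order. Let $N(\varepsilon)$ be the least $n$ for which a linear method guarantees $\mathbb E\mathcal L(w_n)\le\varepsilon\mathcal L(w_0)$ on every noiseless Gaussian problem with $H\in\mathcal H$.

How large is $N(\varepsilon)$, and which method attains it? For $\kappa:=L_1/\mu\ge2$ and $\varepsilon\le1/2$, we prove
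$$
N(\varepsilon)\asymp\Big(\sqrt\kappa+\frac{\Lambda}{b}\Big)\log\frac1\varepsilon,
\qquad
\Lambda:=\Bigg(\sum_{i=1}^d\frac{(L_i/\mu)^{1/4}}{\sqrt i}\Bigg)^2, \tag{1.2}
$$
with universal constants. The term $\sqrt\kappa$ is the cost with exact gradients, and $\Lambda/b$ is the cost of sampling.

When all $L_i$ are equal, $\Lambda\asymp d\sqrt\kappa$, so the rate of Jain et al. is optimal. When $L_i=i^{-2}$, $\mu=d^{-2}$ and $b=1$, their bound is $d^{3/2}$ steps per constant factor, while the optimum is $d\log^2d$.

For the lower bound, we show that the mean of a linear method already forces a certain amount of noise amplification. A potential-theoretic inequality limits how this amplification can be distributed over the scales of the spectrum. For the upper bound, we damp the momentum separately at each scale, with weights that realize the best distribution.

## 2. Related work

The rate of Jain et al. (2018) is the geometric mean of a computational and a statistical condition number. For Gaussian data these have orders $\operatorname{tr}H/\mu$ and $d$. C. Liu and Belkin (2020) and Even et al. (2021) obtained this rate with related methods, and Varre and Flammarion (2022) treated problems without strong convexity. Limits of particular momentum schemes were established by Kidambi et al. (2018) and Paquette and Paquette (2021). Our lower bound covers all coefficients in (1.1), in the spirit of the oblivious model of Arjevani and Shamir (2016).

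For power-law spectra, Berthier et al. (2020) analyzed noiseless SGD. Yarotsky and Velikanov (2025) and Ferbach et al. (2025) studied momentum schedules that improve its exponent. The work closest to our construction is Yarotsky (2025), who represents stationary methods by complex contours and approximates contours with corners using several memory vectors. With capacity exponent $\nu$ and source exponent $\zeta$, these methods approach the loss exponent
$$\zeta\min\{2,\ \nu,\ 2/(\zeta+1/\nu)\}.$$
We use the same transfer-function description of stationary methods. We remove the third term in this minimum and prove that the resulting rate is optimal. Multiple momentum vectors also appear in Lucas et al. (2019).

Our results also apply to Gaussian directional derivatives, for which Nesterov and Spokoiny (2017) obtained the rate $d\sqrt\kappa$. Yue et al. (2023) state a bound $\widetilde O(\operatorname{tr}H^{1/2}/\sqrt\mu)$ for a momentum method in this model. That quantity agrees with $\Lambda$ up to a logarithm. We do not rely on their statement: Proposition 5.1 shows that one momentum vector with constant coefficients cannot achieve such a rate.

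Potential theory is a classical tool for deterministic iterations (Driscoll et al., 1998). To apply it to stochastic ones, we use two techniques from K. Liu (2026, Section 4.1 and Appendix C.4), who studies products of unbiased low-rank matrices. One is to lift a time-varying schedule to a cyclic system. The other is to bound a second moment, in an arbitrary metric, by a sum of squared eigenvalue moduli.

## 3. Second moments of linear methods

We first separate the mean of the iterates from the sampling noise. We then derive a necessary condition for convergence that involves only the mean. The letters $c,C$ denote positive universal constants unless stated otherwise.

### 3.1 The error recursion

Work in an eigenbasis of $H$, and set
$$e_t=H^{1/2}(w_t-w_*),\qquad \xi_t=H^{-1/2}g_t-e_t,\qquad \ell_t=\mathbb E\|e_t\|^2=\mathbb E\mathcal L(w_t).$$
The $\xi_t$ are martingale differences, and (1.1) becomes
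$$e_t=e_0-H\sum_{s<t}K_{ts}(e_s+\xi_s). \tag{3.1}$$
For noiseless Gaussian data, the Gaussian fourth-moment formula gives
$$\mathbb E\xi_{t,i}^2=\frac{\ell_t+\mathbb Ee_{t,i}^2}{b}\ge\frac{\ell_t}{b}. \tag{3.2}$$

The upper bounds need weaker assumptions. Suppose that
$$\mathbb E\langle x,u\rangle^4\le\chi\,(u^\top Hu)^2\ \text{ for all }u,\qquad
\mathbb E[(y-\langle x,w_*\rangle)^2xx^\top]\preceq\sigma^2H. \tag{3.3}$$
Noiseless Gaussian data have $\chi=3$ and $\sigma=0$. By Cauchy–Schwarz, (3.3) implies
$$\mathbb E\xi_{t,i}^2\le\frac2b(\chi\ell_t+\sigma^2). \tag{3.4}$$

Regard $K$ as a strictly lower triangular matrix indexed by $0,\dots,n$. Define
$$T(\lambda)=I-(I+\lambda K)^{-1},\qquad p_t(\lambda)=1-\sum_{s<t}T_{ts}(\lambda).$$
Solving (3.1) gives
$$e_{t,i}=p_t(\lambda_i)e_{0,i}-\sum_{s<t}T_{ts}(\lambda_i)\,\xi_{s,i}. \tag{3.5}$$
The terms on the right are orthogonal in $L^2$.

The same equations describe the directional-derivative oracle $g_t=b^{-1}\sum_ju_j\langle u_j,\nabla f(w_t)\rangle$, where $f$ is quadratic with Hessian $H$ and the $u_j$ are standard Gaussian. In that model, take $e_t=\nabla f(w_t)$ and $\xi_t=g_t-e_t$. All noiseless results below then hold with the squared gradient norm as the loss.

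### 3.2 A necessary condition on the residual polynomial

Fix $0<\varepsilon<1$. Call an $n$-step method *$\varepsilon$-contracting* if $\ell_n\le\varepsilon\ell_0$ for noiseless Gaussian data, every $e_0$, and every $H=\operatorname{diag}(\lambda_i)$ with $\lambda_i\in[\mu,L_i]$. All these matrices belong to $\mathcal H$.

The residual polynomial $p=p_n$ of such a method has degree at most $n$ and satisfies
$$p(0)=1,\qquad |p(\lambda)|\le\sqrt\varepsilon\quad\text{for }\mu\le\lambda\le L_1. \tag{3.6}$$
Set $\rho=\varepsilon^{1/4}$. Let $\Gamma$ be the counting measure of the complex roots of $p-z$, averaged over $z$ uniform on the circle $|z|=\rho$. Its support lies in $\{|p|=\rho\}$ and therefore avoids $[\mu,L_1]$. Define
$$J(\lambda)=\int\Big|\frac{\lambda}{\lambda-\psi}\Big|^2\,d\Gamma(\psi).$$

**Proposition 3.1 (Sample budget).** *For an $\varepsilon$-contracting method and any $\lambda_i\in[\mu,L_i]$,*
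$$\sum_{i=1}^dJ(\lambda_i)\le nb.$$

Thus an eigenvalue $\lambda$ accounts for at least $J(\lambda)$ of the $nb$ samples, however the polynomial $p$ is implemented.

The proof, in Appendix A.1, restarts the method periodically. Convergence bounds the Frobenius norm of its noise response after a diagonal change of coordinates. The nonzero eigenvalues of that response are the numbers $\lambda/(\lambda-\psi)$, which the change of coordinates preserves.

## 4. Spectral lower bounds

We now bound the sample budget from below for every residual polynomial.

### 4.1 Sharing the noise among scales

Let $q=\lfloor\log_4\kappa\rfloor$. For $0\le k\le q$, define
$$N_k=\#\{i:L_i\ge4^k\mu\},\qquad d_k=N_k-N_{k+1},\qquad J_k=\max_{\mu\le\lambda\le4^k\mu}J(\lambda),$$
with $N_{q+1}=0$. Two dyadic versions of $\sqrt\Lambda$ will be useful:
$$S=\sum_{k=0}^q\sqrt{2^kN_k},\qquad S'=\sum_{k=0}^q\sqrt{2^kd_k}.$$
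They satisfy
$$\tfrac13\sqrt\Lambda\le S'\le S\le4\sqrt\Lambda. \tag{4.1}$$
For the first inequality, the sum of $i^{-1/2}$ over any $d_k$ distinct indices is at most $2\sqrt{d_k}$. For the last, use $\sqrt{N_k}\le\sum_{i\le N_k}i^{-1/2}$ and exchange the sums.

**Proposition 4.1 (Inequality across scales).** *Every real polynomial satisfying (3.6) obeys*
$$\sum_{k=0}^q\frac{2^k}{J_k}\le\frac{C}{\log(1/\varepsilon)}.$$

Each scale costs at least $c\,2^k\log(1/\varepsilon)$. The sum also prevents a method from coming close to this minimum at many scales at once. Appendix A.2 gives the proof.

### 4.2 The lower bound

**Theorem 4.2 (Lower bound).** *If $\kappa\ge2$, every $\varepsilon$-contracting linear method satisfies*
$$n\ge c\Big(\sqrt\kappa+\frac\Lambda b\Big)\log\frac1\varepsilon .$$
*The same holds for random coefficients that are independent of the data.*

*Proof.* For each $i$ with $4^k\mu\le L_i<4^{k+1}\mu$, choose $\lambda_i\in[\mu,4^k\mu]$ attaining $J_k$. Proposition 3.1 gives $\sum_kd_kJ_k\le nb$. By Cauchy–Schwarz and Proposition 4.1,
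$$\frac\Lambda9\le S'^2\le\Big(\sum_kd_kJ_k\Big)\Big(\sum_k\frac{2^k}{J_k}\Big)\le\frac{Cnb}{\log(1/\varepsilon)}.$$
Chebyshev's extremal inequality applied to (3.6) gives
$$\varepsilon^{-1/2}\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^n,$$
and hence $n\ge\frac14(\sqrt\kappa-1)\log(1/\varepsilon)$. The two bounds prove the claim. Random coefficients are treated in Appendix A.3. ∎

## 5. Attaining the optimal rate

### 5.1 An example with one momentum vector

Heavy ball, Nesterov's method and the method of Jain et al. can all be written as
$$v_{t+1}=(1-\gamma)v_t-g_t,\qquad w_{t+1}=w_t+c_1v_t-c_2g_t, \tag{5.1}$$
with constant real coefficients. No tuning of this family attains (1.2).

**Proposition 5.1.** *Take noiseless Gaussian data with $H=\operatorname{diag}(i^{-2})_{i\le d}$ and $b=1$. Suppose that, for some $\delta\in(0,1)$, iteration (5.1) satisfies*
$$\mathbb E(\|w_t-w_*\|^2+\|v_t\|^2)=O((1-\delta)^{2t})$$
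*from every initial state. Then $1/\delta\ge c\,d^{4/3}$.*

The proof is in Appendix C.1. On this spectrum $\Lambda\asymp d\log^2d$, so the gap is polynomial.

### 5.2 Damping each scale separately

We keep one moving average of the velocity for each scale of the spectrum. Given $0<\gamma\le1/(4\sqrt\kappa)$, set
$$h=\frac{6\gamma^2}{\mu},\qquad \omega_k=2^k\gamma,\qquad \beta_k=\frac{\sqrt{2^kN_k}}{S},\qquad 0\le k\le q.$$
Then $\omega_k\le1/4$ and $\sum_k\beta_k=1$. Starting from $v_0=u_0^k=0$, iterate
$$
\begin{aligned}
v_{t+1}&=(1-\gamma)v_t-\sum_{k=0}^q\beta_k\omega_k(v_t-u_t^k)-hg_t,\\
u^k_{t+1}&=u_t^k+\omega_k(v_t-u_t^k),\\
w_{t+1}&=w_t+v_{t+1}.
\end{aligned} \tag{5.2}
$$
An *epoch* of length $m$ returns the average of $w_0,\dots,w_{m-1}$. The next epoch starts from this average, with all velocities reset to zero. The method stores $O(d\log(2\kappa))$ numbers.

An eigenvalue near $4^k\mu$ oscillates at a frequency of order $\omega_k$. The term $v_t-u_t^k$ damps this oscillation and has little effect on slower motion.

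Within an epoch, the response $T_{ts}(\lambda)$ depends only on $t-s$. We write it as $T_{t-s}(\lambda)$.

**Lemma 5.2 (Response bounds).** *For $0<\lambda\le L_1$,*
$$\sum_{t\ge1}T_t(\lambda)^2\le\frac{6\gamma\lambda}{\mu},\qquad |1-p_t(\lambda)|\le\min\{4,\ h\lambda t^2\}. \tag{5.3}$$
*If also $4^k\mu\le\lambda<4^{k+1}\mu$ with $k\ge0$, then*
$$\sum_{t\ge1}T_t(\lambda)^2\le\frac{50\,\omega_k}{\beta_k},\qquad \sum_{t\ge0}p_t(\lambda)^2\le\frac{51}{\gamma}. \tag{5.4}$$

Appendix B.1 proves the lemma. The noise at scale $k$ is at most a multiple of $2^k/\beta_k$, so the constraint $\sum_k\beta_k=1$ is the counterpart of Proposition 4.1.

The ratio $\omega_k/\beta_k=\gamma S\sqrt{2^k/N_k}$ increases with $k$. Consequently, every $H\in\mathcal H$ satisfies
$$\sum_i\sum_tT_t(\lambda_i)^2\le50\gamma S\sum_kd_k\sqrt{2^k/N_k}\le50\gamma S^2. \tag{5.5}$$
Mean-square stability follows when this quantity is small compared with the batch size.

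**Theorem 5.3 (Upper bound).** *Assume (3.3) and $H\in\mathcal H$. Set*
$$\gamma=\min\Big\{\frac1{4\sqrt\kappa},\ \frac{b}{200\chi S^2}\Big\},\qquad m_0=\lceil136/\gamma\rceil\le C\Big(\sqrt\kappa+\frac{\chi\Lambda}{b}\Big).$$
*Given $n\ge2m_0$ steps, run $\lfloor n/(2m_0)\rfloor$ epochs of length $m_0$, followed by one epoch that uses the remaining steps. The output $\widehat w$ satisfies*
$$\mathbb E\mathcal L(\widehat w)\le2^{-n/(2m_0)}\mathcal L(w_0)+\frac{256\,d\sigma^2}{bn}.$$

The proof is in Appendix B.2. The second term has the usual statistical order for $bn$ samples.

### 5.3 The complete characterization

The procedure in Theorem 5.3 is a linear method. Combining it with Theorem 4.2 gives the main result.

**Theorem 5.4 (Optimal iteration complexity).** *For all $d,b\ge1$, all spectral bounds with $\kappa\ge2$, and all $0<\varepsilon\le1/2$,*
$$c\Big(\sqrt\kappa+\frac\Lambda b\Big)\log\frac1\varepsilon\le N(\varepsilon)\le C\Big(\sqrt\kappa+\frac\Lambda b\Big)\log\frac1\varepsilon.$$

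In particular, larger batches reduce the iteration count proportionally until $b\asymp\Lambda/\sqrt\kappa$, and by at most a constant factor afterward.

To compare with earlier rates, write $\kappa_i=L_i/\mu$. Hölder's inequality gives
$$\Lambda\le3^{3/2}\Big(d\sum_i\kappa_i\Big)^{1/2},$$
so $\Lambda$ is never of larger order than the bound of Jain et al. We also have
$$\sum_i\sqrt{\kappa_i}\le\Lambda\le(1+\log d)\sum_i\sqrt{\kappa_i}.$$
The left inequality follows from $\sqrt i\,\kappa_i^{1/4}\le\sqrt\Lambda$, and the right one from Cauchy–Schwarz.

The table lists the number of steps per constant factor in loss for $L_i=i^{-\nu}$, $\mu=d^{-\nu}$ and $b=1$.

| Spectrum | SGD bound | Jain et al. | Optimum | Exact gradients |
|---|---|---|---|---|
| $1<\nu<2$ | $d^\nu$ | $d^{(1+\nu)/2}$ | $d$ | $d^{\nu/2}$ |
| $\nu=2$ | $d^2$ | $d^{3/2}$ | $d\log^2d$ | $d$ |
| $\nu>2$ | $d^\nu$ | $d^{(1+\nu)/2}$ | $d^{\nu/2}$ | $d^{\nu/2}$ |

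For $\nu>2$, one sample per step is as effective as an exact gradient, up to a constant. For $\nu=2$, the optimum exceeds $\sum_i\sqrt{\kappa_i}\asymp d\log d$, so the trace of the square root does not give the exact order.

### 5.4 Dimension-free rates for power laws

Strong convexity can be replaced by capacity and source conditions:
$$\lambda_i\le i^{-\nu},\qquad \sum_{i:\lambda_i<s}e_{0,i}^2\le s^\zeta\quad\text{for all }s>0. \tag{5.6}$$
Let $R_n$ be the infimum, over $n$-step linear methods with $b=1$, of the worst expected loss on noiseless Gaussian problems of any dimension satisfying (5.6).

**Theorem 5.5 (Optimal power-law rate).** *Let $\nu>1$ and $0<\zeta<2-1/\nu$. For $n\ge2$, with constants depending only on $\nu$ and $\zeta$,*
$$R_n\asymp\begin{cases}n^{-\nu\zeta},&1<\nu<2,\\ (n/\log^2n)^{-2\zeta},&\nu=2,\\ n^{-2\zeta},&\nu>2.\end{cases}$$

This range of $\zeta$ is the signal-dominated regime, in which SGD has rate $n^{-\zeta}$. For $\nu=3$ and $\zeta=1$, the corner methods of Yarotsky (2025) approach $n^{-3/2}$, while the optimum is $n^{-2}$. The optimal method runs (5.2) and halves $\mu$ after every epoch. Appendix C.2 gives the proof.

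## 6. Conclusion and Discussion

We determined the optimal mean-square rate of linear stochastic gradient methods for Gaussian least squares, for every batch size and every family of eigenvalue bounds. One inequality across spectral scales gives the lower bound and identifies the damping weights of an optimal method.

The lower bound does not cover coefficients computed from the observed gradients, matrix preconditioners, or reuse of samples. Whether such methods can improve on $\Lambda$ with nearly linear memory remains open. Our construction also takes the spectral bounds as input, and it would be useful to learn the weights $\beta_k$ from the stream.

## Appendix A. Proofs of the lower bounds

### A.1 The sample budget

*Proof of Proposition 3.1.* Fix $H=\operatorname{diag}(\lambda_i)$ and $e_0\ne0$. Run the method repeatedly on fresh data, starting each cycle at the previous output. Let $\ell_t^{(j)}$ be the expected loss at step $t<n$ of cycle $j\ge0$, and put
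$$a_t=\sum_{j\ge0}\rho^{-2j}\ell_t^{(j)}.$$

These sums are finite, since $\ell_t^{(j)}=O(\varepsilon^j)$ and $\varepsilon<\rho^2$.

They are also positive. Suppose $t$ were the first index with $\ell_t^{(0)}=0$. Then (3.2) and (3.5) would force $T_{ts}(\lambda_i)=0$ for all $s<t$ and all $i$. This gives $p_t(\lambda_i)=1$ and $e_t=e_0\ne0$, a contradiction.

**A weighted Frobenius bound.** For a fixed $\lambda$, set $u=(p_t)_{t<n}$ and $v=(T_{ns})_{s<n}$. By (3.5), the response to noise injected $j$ cycles earlier is, up to sign,
$$T^{(0)}=(T_{ts})_{t,s<n},\qquad T^{(j)}=p(\lambda)^{j-1}uv^\top\quad(j\ge1).$$
Orthogonality and (3.2) give
$$\ell_t^{(j)}\ge\frac1b\sum_i\sum_{r\le j}\sum_{s<n}T^{(j-r)}_{ts}(\lambda_i)^2\,\ell_s^{(r)}.$$
Multiply by $\rho^{-2j}$ and sum over $j$. Then divide by $a_t$ and sum over $t$. With $A=\operatorname{diag}(a_t)$, the result is
$$\sum_i\sum_{j\ge0}\rho^{-2j}\big\|A^{-1/2}T^{(j)}(\lambda_i)A^{1/2}\big\|_F^2\le nb. \tag{A.1}$$

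Since $|p(\lambda)|<\rho$, the series
$$\mathbf T(\lambda,z)=\sum_{j\ge0}z^{-j}T^{(j)}=T^{(0)}+\frac{uv^\top}{z-p(\lambda)}$$
converges on $|z|=\rho$. By Parseval's identity, the inner sum in (A.1) is the mean of $\|A^{-1/2}\mathbf T(\lambda_i,z)A^{1/2}\|_F^2$ on this circle.

**The eigenvalues.** Let $K_0=(K_{ts})_{t,s<n}$ and $\mathbf k=(K_{ns})_{s<n}$. Then
$$u=(I+\lambda K_0)^{-1}\mathbf 1,\qquad v^\top=\lambda\mathbf k^\top(I+\lambda K_0)^{-1},\qquad p(\lambda)=1-v^\top\mathbf 1.$$
Put $G(z)=K_0+\mathbf 1\mathbf k^\top/(z-1)$. The Sherman–Morrison formula and the matrix determinant lemma give
$$\mathbf T(\lambda,z)=I-(I+\lambda G(z))^{-1},\qquad \det(I+\lambda G(z))=\frac{z-p(\lambda)}{z-1}.$$
The second equation is a polynomial identity in $\lambda$. Hence the nonzero eigenvalues of $G(z)$ are $-1/\psi$, where $\psi$ ranges over the roots of $p-z$ with multiplicity. Those of $\mathbf T(\lambda,z)$ are therefore $\lambda/(\lambda-\psi)$.

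By Schur's inequality, a squared Frobenius norm is at least the sum of the squared eigenvalue moduli. Similarity preserves eigenvalues, so the inner sum in (A.1) is at least $J(\lambda_i)$. ∎

### A.2 The inequality across scales

We use the Poisson–Jensen formula (Ransford, 1995, Section 4.5) in the following form. Let $V$ equal a constant plus $\int\log|\cdot-z|\,d\Gamma'(z)$, where $\Gamma'$ is a finite positive measure with compact support. If $\Omega$ is a disc or half-disc and $x\in\Omega$, then
$$V(x)+\int_\Omega g_\Omega(x,z)\,d\Gamma'(z)=\int_{\partial\Omega}V\,d\operatorname{hm}_x.$$
Here $g_\Omega$ is the Green function and $\operatorname{hm}_x$ is harmonic measure from $x$.

*Proof of Proposition 4.1.* Rescale so that $\mu=1$, and set $\eta=\log(1/\rho)=\frac14\log(1/\varepsilon)$. Averaging $\log|p(\lambda)-z|$ over $|z|=\rho$ shows that, for a constant $c_0$ and all complex $\lambda$,
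$$U(\lambda):=\log^+\frac{|p(\lambda)|}{\rho}=c_0+\int\log|\lambda-\psi|\,d\Gamma(\psi).$$
We have $U\ge0$, $U(0)=\eta$, and $U=0$ in a neighborhood of $[1,\kappa]$.

**Step 1: the first scales.** Fix $\lambda\in[1,\kappa]$ and put $f(\psi)=\lambda/(\psi-\lambda)$. Differentiating $U$ along the real axis gives $\int\operatorname{Re}f\,d\Gamma=0$. Since $\log|1+f|\le\operatorname{Re}f+|f|^2/2$,
$$\eta=U(0)-U(\lambda)=\int\log|1+f|\,d\Gamma\le J(\lambda)/2.$$
The terms with $k\le3$ therefore contribute at most $C/\eta$.

**Step 2: a square-root change of variable.** Put $V(z)=U(1+z^2)$. Let $\widetilde\Gamma$ be obtained from $\Gamma$ by replacing each $\psi$ with both points $\pm\sqrt{\psi-1}$. Then
$$V=c_0+\int\log|\cdot-z|\,d\widetilde\Gamma(z),\qquad V(\mathrm i)=\eta.$$
Define
$$\phi(z)=\frac{|\operatorname{Im}z|}{(1+|z|)^2},\qquad m(R)=\widetilde\Gamma(|z|\le R),\qquad M(R)=\eta+\int_{|z|\le R}\phi\,d\widetilde\Gamma.$$
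Fix $4\le k\le q$ and $R=2^{k-2}\ge4$. Since $1+4R^2\le4^k\le\kappa$, the function $V$ vanishes on $[-2R,2R]$, and $\widetilde\Gamma$ has no mass there.

**Step 3: the mass $m(R)$ is large.** We claim that
$$R\,M(R)\le C\,m(R). \tag{A.2}$$
Let $P$ be the harmonic function on $|z|<R$ with boundary values $V$. Then $P\ge V\ge0$. For real $|x|\le R/2$, Poisson–Jensen and $V(x)=0$ give
$$P(x)\le\int_{|z|<R}\log\frac{2R}{|x-z|}\,d\widetilde\Gamma(z).$$
The mean of the integrand over these $x$ is at most $1+\log4<3$. Some such $x$ thus has $P(x)\le3m(R)$. Harnack's inequality gives $V\le P\le27m(R)$ on $|z|\le r:=R/2$.

Now apply Poisson–Jensen at $\mathrm i$ in the upper half-disc $\Omega$ of radius $r\ge2$. The function $V$ vanishes on the diameter, and the arc has harmonic measure $\frac4\pi\arctan(1/r)$. Therefore
$$\eta+\int_\Omega g_\Omega(\mathrm i,z)\,d\widetilde\Gamma\le\frac{35\,m(R)}{r}.$$
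By reflection,
$$g_\Omega(\mathrm i,z)=\log\Big|\frac{z+\mathrm i}{z-\mathrm i}\Big|-\log\Big|\frac{r^2-\mathrm iz}{r^2+\mathrm iz}\Big|
\ge2\phi(z)-\frac{2\operatorname{Im}z}{(r-1)^2}\ge2\phi(z)-\frac8r.$$
The symmetry $z\mapsto-z$ gives $2\int_\Omega\phi\,d\widetilde\Gamma=\int_{|z|<r}\phi\,d\widetilde\Gamma$. On $r\le|z|\le R$ we have $\phi\le1/r$. Together these estimates yield $M(R)\le44\,m(R)/r$, proving (A.2).

**Step 4: mass near the real axis makes $J$ large.** For real $x\in[0,2R]$,
$$J_k\ge J(1+x^2)=\frac12\int\frac{(1+x^2)^2}{|x^2-z^2|^2}\,d\widetilde\Gamma(z). \tag{A.3}$$
Given $|z|\le R$, write $s=|\operatorname{Re}z|$ and $y=|\operatorname{Im}z|$, and assume $y>0$. For $x\in[s+y/2,s+y]$, we have $|z|/2\le x\le2R$ and $|x^2-z^2|\le3\sqrt2\,xy$. On this interval the integrand in (A.3) is at least $(1+x)^2/(36y^2)$.

Multiply (A.3) by $(1+x)^{-1/2}$ and integrate over $[0,2R]$. This gives
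$$\int_{|z|\le R}\frac{(1+|z|)^{3/2}}{|\operatorname{Im}z|}\,d\widetilde\Gamma\le C\sqrt R\,J_k. \tag{A.4}$$

**Step 5: summing the scales.** By (A.2), Cauchy–Schwarz and (A.4),
$$R^2M(R)^2\le Cm(R)^2\le C\sqrt R\,J_k\int_{|z|\le R}\sqrt{1+|z|}\;\phi\,d\widetilde\Gamma.$$
Since $M$ is nondecreasing,
$$\frac{2^k}{J_k}\le C\int_{|z|\le R}\sqrt{\frac{1+|z|}{R}}\;\frac{\phi(z)}{M(|z|)^2}\,d\widetilde\Gamma(z).$$
For fixed $z$, the square-root factors have a bounded sum over dyadic $R\ge\max\{4,|z|\}$. Hence
$$\sum_{k=4}^q\frac{2^k}{J_k}\le C\int_0^\infty\frac{dM(s)}{M(s)^2}\le\frac C\eta.$$
The last inequality holds because $M$ is right-continuous and nondecreasing, with $M(0)=\eta$. ∎

### A.3 Random coefficients

Suppose the guarantee holds on average over random coefficients that are independent of the data. Run $r$ independent copies of the method in succession.

Conditional on their coefficients, let $\Phi(\lambda_1,\dots,\lambda_d)$ be the sum of the final expected losses over the $d$ coordinate vectors $e_0$. This is the trace of a positive semidefinite form, so it bounds the worst loss ratio for $H=\operatorname{diag}(\lambda_i)$. By (3.1), it is a nonnegative polynomial of degree at most $2rn$ in each variable.

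For some realization of the coefficients, the mean of $\Phi$ over the box $\prod_i[\mu,L_i]$ is at most $d\varepsilon^r$. Markov's derivative inequality shows that a nonnegative polynomial of degree at most $D\ge1$ on an interval is bounded by $8D^2$ times its mean. Applying this in each variable gives
$$\max\Phi\le(32r^2n^2)^d\,d\,\varepsilon^r.$$
Apply the deterministic bound to this $rn$-step method, divide by $r$, and let $r\to\infty$. ∎

## Appendix B. Analysis of the construction

### B.1 Response bounds

*Proof of Lemma 5.2.* Put $a=h\lambda\le3/8$. Taking generating functions in (5.2) gives
$$\widehat T(z):=\sum_{t\ge1}T_tz^{-t}=\frac a{a+\Psi(z)},\qquad \sum_{t\ge0}p_tz^{-t}=\frac z{z-1}\big(1-\widehat T(z)\big),$$
where
$$\Psi(z)=\frac{(z-1)^2}{z}\Big(1+\sum_k\frac{\beta_k\omega_k}{z-1+\omega_k}\Big)+\gamma(1-z^{-1}).$$
In particular, $T_1=a$ and $\widehat T(1)=1$.

For $z=e^{\mathrm i\theta}$, write $D=|z-1|^2$. Then $(z-1)^2/z=-D$ and $|z-1+\omega_k|^2=(1-\omega_k)D+\omega_k^2$. Thus
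$$\operatorname{Im}\Psi=B(\theta)\sin\theta,\qquad B(\theta)=\gamma+\sum_k\frac{\beta_k\omega_kD}{(1-\omega_k)D+\omega_k^2}. \tag{B.1}$$

**Stability.** The function $\operatorname{Im}\Psi$ is harmonic on $\{|z|>1,\ \operatorname{Im}z>0\}$. It is nonnegative on the boundary and equals $\operatorname{Im}z+o(1)$ at infinity. By the minimum principle it is positive inside. With (B.1) and conjugate symmetry, this excludes nonreal zeros of $a+\Psi$ in $|z|\ge1$.

For real $z\ge1$ we have $\Psi\ge0$. For real $z\le-1$,
$$\Psi(z)=\frac{(z-1)^2}{z}\Big(1+\frac\gamma{z-1}+\sum_k\frac{\beta_k\omega_k}{z-1+\omega_k}\Big)\le-4\Big(1-\frac18-\frac17\Big)<-2.$$
Hence the rational function $\widehat T$ has no pole in $|z|\ge1$, and its coefficients decay geometrically. Also $|\widehat T(-1)|\le1$.

**An integral identity.** Define $\varphi(\theta)=|\widehat T(e^{\mathrm i\theta})|^2B(\theta)/(\pi a)\ge0$. Taking imaginary parts of $\widehat T$ gives
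$$\sum_tT_t\sin t\theta=\pi\varphi(\theta)\sin\theta.$$
The integral of $\sin t\theta/\sin\theta$ over $[-\pi,\pi]$ is $2\pi$ for odd $t$ and zero for even $t$. Therefore
$$\int_{-\pi}^\pi\varphi\,d\theta=\widehat T(1)-\widehat T(-1)\le2,\qquad T_t=\int_{-\pi}^\pi\sin t\theta\,\sin\theta\;\varphi\,d\theta. \tag{B.2}$$
Writing $\langle\cdot\rangle$ for the mean over the unit circle, we obtain
$$\langle|\widehat T|^2B\rangle\le a. \tag{B.3}$$
Since $B\ge\gamma$, Parseval's identity gives $\sum_tT_t^2\le a/\gamma=6\gamma\lambda/\mu$.

Next, $|\sin\theta\sum_{s\le t}\sin s\theta|\le2$, so (B.2) gives $|1-p_t|\le4$. The inequality $|\sin t\theta|\le t|\sin\theta|$ gives $|T_t|\le tT_1=ta$, and hence $|1-p_t|\le at^2$. This proves (5.3).

**Bounds at scale $k$.** Now suppose $6\omega_k^2\le a<24\omega_k^2$. We use $2|\theta|/\pi\le\sqrt D\le|\theta|$.

The arc $\{D\le\omega_k^2\}$ has normalized length at most $\omega_k/2$. On it,
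$$|\Psi|\le2D+\gamma\sqrt D\le3\omega_k\sqrt D\le a/2,$$
so $|\widehat T|\le2$ and $|1-\widehat T|\le\sqrt D/\omega_k$.

Off this arc, $B\ge\beta_k\omega_k/2$. By (B.3),
$$\sum_tT_t^2\le2\omega_k+\frac{2a}{\beta_k\omega_k}\le\frac{50\,\omega_k}{\beta_k}.$$
Off the arc we also have $|1-\widehat T|^2/D\le2/D+2|\widehat T|^2/\omega_k^2$. Consequently,
$$\sum_tp_t^2=\Big\langle\frac{|1-\widehat T|^2}{D}\Big\rangle\le\frac1{2\omega_k}+\frac\pi{2\omega_k}+\frac{2a}{\gamma\omega_k^2}\le\frac{51}\gamma.\qquad∎$$

### B.2 Averaging and restarting

*Proof of Theorem 5.3.* Consider one epoch of length $m\ge1/\gamma$, and put $\Sigma=\sum_{t<m}\ell_t$. Equations (3.4), (3.5), (5.4) and (5.5) give
$$\Sigma\le\frac{51}\gamma\ell_0+\frac{100\gamma S^2}{b}(\chi\Sigma+m\sigma^2)\le\frac{51}\gamma\ell_0+\frac12\Big(\Sigma+\frac{m\sigma^2}\chi\Big).$$
Thus $\Sigma\le102\ell_0/\gamma+m\sigma^2/\chi$.

The error of the average has coordinates
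$$\bar e_i=\Big(\frac1m\sum_{t<m}p_t(\lambda_i)\Big)e_{0,i}-\frac1m\sum_{s<m}\big(1-p_{m-1-s}(\lambda_i)\big)\xi_{s,i}. \tag{B.4}$$
By orthogonality and Lemma 5.2,
$$\mathbb E\|\bar e\|^2\le\frac{51}{\gamma m}\ell_0+\frac{32d}{bm^2}(\chi\Sigma+m\sigma^2)\le\frac{68}{\gamma m}\ell_0+\frac{64d\sigma^2}{bm}. \tag{B.5}$$
The last step uses $d=N_0\le S^2$, which implies $\chi d/b\le1/(200\gamma)$.

For $m\ge m_0$, the coefficient of $\ell_0$ in (B.5) is at most $1/2$. After $r=\lfloor n/(2m_0)\rfloor$ epochs, the expected loss is at most
$$2^{-r}\mathcal L(w_0)+\frac{128d\sigma^2}{bm_0}.$$
The final epoch has length $m\ge n/2\ge m_0$. One more application of (B.5) gives the bound $2^{-r-1}\mathcal L(w_0)+128d\sigma^2/(bm)$, which proves the theorem. ∎

## Appendix C. Power-law spectra

### C.1 One momentum vector

*Proof of Proposition 5.1.* Put $h=c_1+c_2\gamma$. At eigenvalue $\lambda$, the characteristic polynomial of the mean recursion and the noise response are
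$$Q_\lambda(z)=(z-1)^2+(\gamma+c_2\lambda)(z-1)+h\lambda,\qquad \widehat T(z)=\frac{\lambda(h+c_2(z-1))}{Q_\lambda(z)}.$$
By assumption, the roots of each $Q_{\lambda_i}$ have modulus at most $1-\delta$. In particular, $h>0$.

Start from $v_0=0$ and $e_0\neq0$. Summing the inequality $\ell_t\ge\sum_i\sum_{s<t}T_{t-s}(\lambda_i)^2\ell_s$ over $t$ gives
$$\sum_i\sum_tT_t(\lambda_i)^2\le1. \tag{C.1}$$
Since $T_1(1)=c_2$, it follows that $|c_2|\le1$.

For a real linear polynomial $P$ and a stable real monic quadratic $Q$, the standard variance formula for a second-order recursion reads
$$\langle|P/Q|^2\rangle=\frac1{2(1-Q(0))}\Big(\frac{P(1)^2}{Q(1)}+\frac{P(-1)^2}{Q(-1)}\Big).$$
Here $0<1-Q_\lambda(0)\le\gamma+c_2\lambda$. Put $\mu=d^{-2}$ and $s=\gamma+c_2\mu$. For every eigenvalue $\lambda$, we obtain
$$\sum_tT_t(\lambda)^2\ge\frac{h\lambda}{2(s+\lambda)}.$$

If $z_1,z_2$ are the roots of $Q_\mu$, then $1-z_1$ and $1-z_2$ have sum $s$ and product $h\mu$. They are real or conjugate, with real parts in $[\delta,2]$. Hence $2\delta\le s\le4$ and $h\mu\ge\delta s/2$.

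At least $\min\{d,s^{-1/2}\}$ eigenvalues satisfy $\lambda_i\ge s/4$, and each contributes at least $h/10$ to (C.1). Therefore
$$20\ge\delta d^2\min\{ds,\sqrt s\}\ge\min\{\delta^2d^3,\ \delta^{3/2}d^2\}.$$
This gives $\delta\le Cd^{-4/3}$. ∎

### C.2 Dimension-free rates

*Proof of Theorem 5.5.* Constants in this proof may depend on $\nu$ and $\zeta$.

For $j\ge1$, set $\mu_j=2^{-j}$ and $D_j=\lfloor\mu_j^{-1/\nu}\rfloor$. Let $S_j$ and $\Lambda_j$ correspond to the lower bound $\mu_j$ and the upper bounds $L_i=i^{-\nu}$, $i\le D_j$. Then
$$S_j^2\asymp\Lambda_j\asymp\begin{cases}2^{j/\nu},&\nu<2,\\ j^22^{j/2},&\nu=2,\\ 2^{j/2},&\nu>2.\end{cases} \tag{C.2}$$
The claimed rate has the order of $\mu_j^\zeta$ whenever $\Lambda_j\asymp n$.

**Lower bound.** Choose the least $j$ with $c\Lambda_j\log2>n$, where $c$ is the constant in Theorem 4.2. Every $n$-step method then has an instance with $\mu_j\le\lambda_i\le i^{-\nu}$ and $\ell_n>\ell_0/2$. Rescale the initial error so that $\ell_0=\mu_j^\zeta$. This instance satisfies (5.6), so $R_n\ge\mu_j^\zeta/2$.

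**The method.** In epoch $j$, run (5.2) for the spectral bounds above, with
$$\gamma_j=\delta/S_j^2,\qquad m_j=\lceil816/\gamma_j\rceil.$$
Here $\delta\le1/8$ is a small constant chosen below. The value $\gamma_j$ is admissible because $S_j^2\ge\mu_j^{-1/2}/2$. We also have $S_j^2\ge D_j\ge\mu_j^{-1/\nu}/2$.

Let $E_j$ be the mean of the expected losses during epoch $j$, and put $E_0=1$. By convexity and (5.6), epoch $j$ starts with expected loss at most $E_{j-1}$. Let $F_j(s)=\sum_{\lambda_i<s}\mathbb Ee_i^2$ at the output of epoch $j$, so that $F_0(s)\le s^\zeta$.

**The loss during an epoch.** Use (5.4) for eigenvalues at least $\mu_j$, as in (5.5), and use (5.3) for the others. This gives
$$\sum_{i,t}T_t(\lambda_i)^2\le50\gamma_jS_j^2+6\gamma_j\sum_i\min\{1,i^{-\nu}/\mu_j\}\le C\delta.$$
Choose $\delta$ so that this is at most $1/(4\chi)$, where $\chi=3$. For the small eigenvalues, $|p_t|\le5$. The summation in Appendix B.2 now yields
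$$E_j\le\tfrac18E_{j-1}+50F_{j-1}(\mu_j). \tag{C.3}$$

**The small eigenvalues.** For $t<m_j$, (5.3) gives $|1-p_t(\lambda)|\le C_0\lambda/\mu_j$, with $C_0=6\cdot816^2$. For $s\le\mu_j$, we also have
$$\sum_{\lambda_i<s}\lambda_i^2\le Cs^{2-1/\nu},\qquad \frac1{m_j}\le2\delta\mu_j^{1/\nu}.$$
Substituting these estimates into (B.4) gives
$$F_j(s)\le\Big(1+\frac{C_0s}{\mu_j}\Big)^2F_{j-1}(s)+C\delta\Big(\frac s{\mu_j}\Big)^{2-1/\nu}E_j.$$
The product $\prod_{r\ge1}(1+C_02^{-r})^2$ is finite and does not depend on $\delta$. Iterating over the first $j-1$ epochs at $s=\mu_j$ therefore gives
$$F_{j-1}(\mu_j)\le C2^{-j\zeta}+C\delta\sum_{1\le l<j}2^{-(j-l)(2-1/\nu)}E_l. \tag{C.4}$$

**Conclusion.** Put $X_j=2^{j\zeta}E_j$. Since $\zeta<2-1/\nu$, equations (C.3) and (C.4) imply
$$X_j\le\tfrac12X_{j-1}+C+C\delta\max_{l<j}X_l,$$
with $C$ independent of $\delta$. Decrease $\delta$ so that $C\delta\le1/4$. By induction the sequence $X_j$ is bounded, and so $E_j\le C\mu_j^\zeta$.

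By (C.2), the first $j$ epochs take $\Theta(\Lambda_j)$ steps. Return the output of the last epoch completed within $n$ steps, or $w_0$ if none is completed. This proves the upper bound. ∎
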